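\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks

\begin{document}

\title{\bf\Large Sharp Bounds on the Amplification of Kernel Mean Errors by Analytic Operations on Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel probabilistic programming stores a random variable as an approximate kernel mean and applies operations to the expansion points. We determine how far the choice of kernel can reduce the worst-case factor by which one operation amplifies an error of size $\eps$. The data lie in a convex body in $\R^d$, $d\ge2$, the same continuous characteristic kernel is used for input and output, and the operations are analytic and $\lambda$-Lipschitz, $\lambda>1$. As $\eps\to0$, the best guarantee that any such kernel offers for all these operations is the factor
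\[
\exp\Bigl((2+o(1))\sqrt{(d-1)\,\log\lambda\,\log(1/\eps)}\Bigr).
\]
It is attained by a Gaussian kernel averaged over a log-normal bandwidth. If the guarantee is only required along a sequence of accuracies, the optimal constant is $1$ instead of $2$. Both lower bounds hold already for polynomial operations.
\end{abstract}

\section{Introduction}

An approximate data type is useful to the extent that operations respect its accuracy. For floating point numbers, a Lipschitz operation multiplies a small error by at most a constant. Sch\"olkopf, Muandet, Fukumizu and Peters \cite{SMFP} introduced an approximate data type for random variables, under the name \emph{kernel probabilistic programming} (KPP). A distribution is stored as a finite expansion approximating its mean in a reproducing kernel Hilbert space (RKHS). Operations act on the expansion points, and between operations the expansion is compressed, at the cost of a small error in the RKHS norm. Each underlying data type has its own kernel, which the designer is free to choose.

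We ask how much this freedom can achieve. Suppose a random vector in a convex body $\Xcal\subset\R^d$, $d\ge2$, is represented with error $\eps$. We apply an operation with values in $\Xcal$, possibly involving a second, independent random variable. The operation is analytic, and $\lambda$-Lipschitz in the first argument, where $\lambda>1$. Put
\begin{equation}\label{eq:cstar}
c_*:=\sqrt{(d-1)\log\lambda}.
\end{equation}
Our results concern the worst case over distributions and their $\eps$-accurate approximations.
\begin{itemize}
\item For each $c<c_*$, a single polynomial operation amplifies the error by at least $\exp(c\sqrt{\log(1/\eps)})$, for every continuous characteristic kernel and all sufficiently small $\eps$. Along a sequence $\eps\to0$, the same holds with $2c$ in place of $c$.
\item A log-normal mixture of Gaussian kernels limits the amplification to $\exp((2c_*+o(1))\sqrt{\log(1/\eps)})$ for every such operation. Another radial kernel achieves the constant $c_*$ along a sequence. Both constants are therefore sharp.
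\end{itemize}
Thus none of these kernels preserves convergence rates under all polynomial operations, but a suitable one preserves their exponents. The upper bound applies to the estimator of \cite{SMFP} with arbitrary expansion points and signed weights of bounded total size. The lower bound assumes no invariance of the kernel and no smoothness beyond continuity.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} reviews earlier work and states the main theorem. Its two halves are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\section{Kernel Maps and Their Errors}\label{sec:prelim}

\subsection{Kernel maps for measures}

Throughout, $\Xcal\subset\R^d$ is compact and convex with nonempty interior, and $d\ge2$ unless stated otherwise. Let $k$ be a continuous positive definite kernel on $\Xcal\times\Xcal$, with RKHS $\Hcal$ and feature map $\Phi(x)=k(x,\cdot)$. For a finite real or complex Borel measure $\sigma$ on $\Xcal$, write
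\[
\mu[\sigma]:=\int\Phi\,d\sigma,\qquad \|\sigma\|_k:=\|\mu[\sigma]\|.
\]
Complex measures are mapped into the complexification of $\Hcal$, so that $\|\sigma\|_k^2=\|\re\sigma\|_k^2+\|\im\sigma\|_k^2$. We write $\mu[X]$ for the kernel mean of the law of $X$, $\|\sigma\|_{\TV}=|\sigma|(\Xcal)$ for the total variation, and $g_\#\sigma$ for the image of $\sigma$ under a map $g$.

We call $k$ \emph{admissible} if it is continuous and characteristic. The latter means that $\mu$ is injective on probability measures. Equivalently, $\|\sigma\|_k>0$ for every $\sigma\neq0$ of total mass zero.

\subsection{Operations}

An \emph{operation} is a map $f:\Xcal\times\Ycal\to\Xcal$, where $\Ycal$ is a nonempty compact subset of a Euclidean space, that is real analytic on a neighbourhood of $\Xcal\times\Ycal$. Let $\Fcal_\lambda$ be the class of operations for which every $f_y:=f(\cdot,y)$ is $\lambda$-Lipschitz on $\Xcal$ in the Euclidean norm. Maps of one variable are the case where $\Ycal$ is a single point.

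Let $X$ and $Y$ be independent, with kernel means approximated by
\begin{equation}\label{eq:expansions}
\hat\mu[X]=\sum_i\alpha_i\Phi(x_i),\qquad \hat\mu[Y]=\sum_j\beta_j\Phi(y_j),\qquad \sum_i\alpha_i=\sum_j\beta_j=1 .
\end{equation}
The estimator of $\mu[f(X,Y)]$ proposed in \cite{SMFP} is then
\begin{equation}\label{eq:estimator}
\hat\mu[f(X,Y)]=\sum_{i,j}\alpha_i\beta_j\,\Phi(f(x_i,y_j)).
\end{equation}

\subsection{Amplification of errors}

To isolate the effect of an error in one argument, define
\[
\omega_{k,f}(\eps):=\sup\bigl\{\|\mu[f(X',Y)]-\mu[f(X,Y)]\| : \|\mu[X']-\mu[X]\|\le\eps\bigr\},
\]
where $X,X'$ take values in $\Xcal$, and $Y$ takes values in $\Ycal$ and is independent of them. By convexity it suffices to consider constant $Y$. The differences of two laws are exactly the real measures of mass zero and total variation at most $2$. Hence
\begin{equation}\label{eq:omega}
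\omega_{k,f}(\eps)=\sup\bigl\{\|(f_y)_\#\sigma\|_k : y\in\Ycal,\ \sigma\text{ real},\ \sigma(\Xcal)=0,\ \|\sigma\|_{\TV}\le2,\ \|\sigma\|_k\le\eps\bigr\}.
\end{equation}
The \emph{amplification} and, for $\eps<1$, its normalized logarithm are
\[
A_{k,f}(\eps):=\frac{\omega_{k,f}(\eps)}{\eps},\qquad
\Gamma_{k,f}(\eps):=\frac{\log\max\{A_{k,f}(\eps),1\}}{\sqrt{\log(1/\eps)}} .
\]

The function $\omega_{k,f}$ is nondecreasing. Multiplying $\sigma$ in \eqref{eq:omega} by a factor smaller than $1$ shows that $A_{k,f}$ is nonincreasing. Moreover, if $\sigma$ is a complex measure of mass zero with $\|\sigma\|_k\le\eps$ and $\|\sigma\|_{\TV}\le M$, where $M\ge2$, then
\begin{equation}\label{eq:complex}
\|(f_y)_\#\sigma\|_k\le M\,\omega_{k,f}(\eps)\qquad(y\in\Ycal).
\end{equation}
To see this, apply \eqref{eq:omega} to the real and imaginary parts of $2\sigma/M$.

A lower bound on $\omega_{k,f}$ constrains more than the estimator \eqref{eq:estimator}. If $\|\mu[X']-\mu[X]\|\le\eps$, then $\mu[X]$ is an $\eps$-accurate description of both variables. Any rule that receives only such a description and the law of $Y$ therefore has worst-case error at least $\omega_{k,f}(\eps)/2$.

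\section{Computing Functions of Approximate Kernel Means}\label{sec:main}

\subsection{Background and Earlier Work}

The convergence theorem for \eqref{eq:estimator} in \cite{SMFP} assumes i.i.d.\ expansion points and weights that do not depend on them. For general expansions, that paper gives a qualitative continuity argument. The closest subsequent work is by Simon-Gabriel, \'Scibior, Tolstikhin and Sch\"olkopf \cite{SSTS}. They prove consistency for continuous functions on compact spaces, given a universal input kernel and bounded $\sum_i|\alpha_i|$. Building on \cite{KSF}, they also obtain rates for Mat\'ern kernels, under assumptions on the distribution of the expansion points. With the same kernel for input and output, their bound retains at most half of the exponent of the input rate. They name better bounds, and bounds for other radial kernels, as a direction for future work.

Bounded amplification is, up to the treatment of constant functions, boundedness of the composition operator $h\mapsto h\circ f_y$ on $\Hcal$; see \cite{CMPSW} for an account of this property. For the Gaussian and related kernels it forces the map to be affine \cite{IIS,Gonzalez}, and for spaces of smooth functions it restricts the dynamics of the map \cite{Ishikawa}. Sobolev spaces admit sufficiently regular diffeomorphisms \cite{IISch}. These results do not say how fast the amplification must grow when it is unbounded.

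Another line of work compares the kernel distance with a fixed external one, such as a Wasserstein distance \cite{VG,SchSte,Pegoraro}. Pegoraro \cite{Pegoraro} determines which such bounds are attainable by Lipschitz feature maps. He uses oscillating perturbations selected to suit the kernel, and mixtures of dilated kernels, and both devices have counterparts below. In our problem the unknown kernel measures the output as well as the input. There is thus no given class of test functions with which to certify that an output error is large. We deal with this by a recursion in which the outputs at one frequency are assembled into an input for the next.

The analytic tools are classical. Parts (a) and (b) of Lemma~\ref{lem:curve} are variants of the $L^2$ estimates of Agmon and H\"ormander \cite{AH} for Fourier transforms of densities on submanifolds. Splitting a test function into a smooth part and a uniformly small remainder is the method of \cite{KSF,SSTS}. Fourier weights between the Sobolev and Gevrey scales have been used for transfer operators of expanding maps \cite{Jezequel}, and mixing Gaussian kernels over bandwidths is common practice \cite{LSZ}.

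\subsection{The Optimal Amplification}

For $v>0$, define the \emph{log-normal mixture kernel}
\begin{equation}\label{eq:kv}
k_v(x,x'):=\E\exp\Bigl(-\frac{|x-x'|^2}{2e^{2Z}}\Bigr),\qquad Z\sim\mathcal N(0,v).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Xcal\subset\R^d$, $d\ge2$, be compact and convex with nonempty interior, let $\lambda>1$, and let $c_*=\sqrt{(d-1)\log\lambda}$. With minima taken over all admissible kernels,
\begin{align}
\min_k\ \sup_{f\in\Fcal_\lambda}\ \limsup_{\eps\to0}\ \Gamma_{k,f}(\eps)&=2c_*,\label{eq:limsup}\\
\min_k\ \sup_{f\in\Fcal_\lambda}\ \liminf_{\eps\to0}\ \Gamma_{k,f}(\eps)&=c_*.\label{eq:liminf}
\end{align}
The minimum in \eqref{eq:limsup} is attained by $k_v$ with $v=(\log\lambda)/(d-1)$. Both identities remain true if the suprema are restricted to polynomial operations.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} by letting $\kappa\uparrow\lambda$. The upper bounds are Theorems~\ref{thm:lognormal} and~\ref{thm:sequence}.
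\end{proof}

The following heuristic, which is not used in the proofs, explains the form of the answer. Suppose the kernel assigns norm $e^{-\varphi(t)}$ to a wave of frequency $e^t$. An operation can stretch the wave by the factor $\lambda$, which multiplies its norm by about $\lambda^{\varphi'(t)}$. This penalizes smooth kernels. At the same time it can collapse the wave onto a curve, which multiplies its norm by about $e^{(d-1)t/2}$. This penalizes rough kernels, for which a given accuracy corresponds to a high frequency. The two effects balance when $\varphi$ is quadratic.

\section{A Lower Bound for All Admissible Kernels}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $1<\kappa<\lambda$ and $c=\sqrt{(d-1)\log\kappa}$. There is a polynomial operation $f\in\Fcal_\lambda$, with $\Ycal\subset\R^{2d+1}$, such that the following holds for every admissible kernel $k$.
\begin{enumerate}
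\item[(i)] There is $\eps_0>0$ such that $A_{k,f}(\eps)\ge\exp\bigl(c\sqrt{\log(\eps_0/\eps)}\bigr)$ for all $0<\eps\le\eps_0$.
\item[(ii)] For all $y$ in a subset of $\Ycal$ of positive Lebesgue measure, the single map $f_y$ satisfies $\limsup_{\eps\to0}\Gamma_{k,f_y}(\eps)\ge2c$.
\end{enumerate}
\end{theorem}

Let $B$ be the closed unit ball of $\R^d$. Translating and rescaling $\Xcal$ does not affect the statement, so we assume $2B\subset\Xcal$. The operation will project its input onto a line and wind that line along a spiral.

\subsection{Waves on a Polynomial Spiral}

Put $\kappa_1=(\kappa+\lambda)/2$ and
\[
U:=\{u\in\R^d:\ |u|\le\lambda,\ u_1^2+u_2^2\ge\kappa_1^2\}.
\]
For a curve $\gamma:I\to\R^d$ and a real frequency $m>0$, write
\[
w_m(t):=e^{imt},\qquad E_mh(u):=\sqrt m\int_Ih(t)\,e^{-imu\cdot\gamma(t)}\,dt .
\]
We denote Lebesgue measure by $|\cdot|$ and use the convention $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. In the next lemma it is essential that $c_0$ and $C_0$ do not depend on $I$.

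\begin{lemma}\label{lem:curve}
There are constants $0<c_0\le C_0$, depending only on $d,\lambda,\kappa$, with the following property. For every compact interval $I$ of positive length, there are a polynomial curve $\gamma:I\to B$, injective and with $|\gamma'|\le1$ on $I$, and a constant $C_I$, such that for all sufficiently large $m$,
\begin{enumerate}
\item[(a)] $\|E_mh\|_{L^2(U)}\le C_0\|h\|_{L^2(I)}$ for all $h\in L^2(I)$;
\item[(b)] $\|E_mw_{\kappa m}\|_{L^2(U)}\ge c_0|I|^{1/2}$;
\item[(c)] $\sup_{u\in U}|E_mw_{\kappa m}(u)|\le C_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_0(t)=(\cos t,\sin t,0,\dots,0)$, and let $\tau\in(0,1/4]$ be small, depending only on $d,\lambda,\kappa$. Choose a strictly increasing affine function $r$ on $I$, with values just below $1$ and a very small slope. We can arrange that $r^2+r'^2<1$ and that $r\gamma_0$ is within $\tau/2$ of $\gamma_0$ in $C^2(I)$. The spiral $r\gamma_0$ is an injective immersion into the interior of $B$, with speed less than $1$. These properties persist under small $C^1$ perturbations. Approximating its two nonzero coordinates in $C^2(I)$ by polynomials, we obtain a curve $\gamma:I\to B$ in the same plane, within $\tau$ of $\gamma_0$ in $C^2(I)$, with $|\gamma'|\le1$ and
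\begin{equation}\label{eq:chord}
|\gamma(t)-\gamma(t')|\ge c_I|t-t'|\qquad(t,t'\in I)
\end{equation}
for some $c_I>0$. For $|t-t'|\le1$, comparison with $\gamma_0$ gives \eqref{eq:chord} with the constant $1/2$.

(a) Since $1_U(u)\le e^{\lambda^2-|u|^2}$,
\[
\|E_mh\|_{L^2(U)}^2\le e^{\lambda^2}\pi^{d/2}\iint_{I\times I}|h(t)||h(t')|\;m\,e^{-m^2|\gamma(t)-\gamma(t')|^2/4}\,dt\,dt'.
\]
Fix $t$. The integral of $m\,e^{-m^2|\gamma(t)-\gamma(t')|^2/4}$ over $|t'-t|\le1$ is at most $\int_\R e^{-s^2/16}ds=4\sqrt\pi$. The integral over the rest of $I$ is at most $|I|\,m\,e^{-m^2c_I^2/4}$, which is below $1$ for large $m$. The inequality $2|h(t)||h(t')|\le|h(t)|^2+|h(t')|^2$ now gives (a).

(b) Fix a smooth function $\chi\ne0$ with $0\le\chi\le1_U$ that is invariant under rotations of the $(u_1,u_2)$-plane. Then
\[
\int\chi\,|E_mw_{\kappa m}|^2du=m\iint_{I\times I}e^{i\kappa m(t-t')}\,\hat\chi\bigl(m(\gamma(t)-\gamma(t'))\bigr)\,dt'\,dt .
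\]
Substitute $t'=t-s/m$. By \eqref{eq:chord} and the rapid decay of $\hat\chi$, dominated convergence shows that the right side tends to $\int_I\Psi(\gamma'(t))\,dt$, where
\[
\Psi(\zeta):=\int_\R e^{i\kappa s}\hat\chi(s\zeta)\,ds=\frac{2\pi}{|\zeta|}\int_{\{u\cdot\zeta=\kappa\}}\chi .
\]
The last equality is Fourier inversion in one variable, and the last integral is with respect to surface measure. If $\zeta$ is a unit vector in the plane, then $\{u\cdot\zeta=\kappa\}$ meets every rotation orbit in $U$, because $\kappa_1>\kappa$. Thus $\Psi$ has a constant value $\Psi_0>0$ on these vectors. By continuity, $\Psi(\gamma'(t))\ge\Psi_0/2$ if $\tau$ is small. This gives (b) with $c_0^2=\Psi_0/4$. Together, (a) and (b) imply $c_0\le C_0$.

(c) We have $E_mw_{\kappa m}(u)=\sqrt m\int_Ie^{imP(t)}dt$ with $P(t)=\kappa t-u\cdot\gamma(t)$. For $u\in U$, the vector $(u\cdot\gamma_0',\,u\cdot\gamma_0'')$ has length at least $\kappa_1$. For small $\tau$, it follows that
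\[
\max\{|P'|,|P''|\}\ge a_0:=(\kappa_1-\kappa)/4\quad\text{on }I .
\]
The polynomial $P$ has degree bounded independently of $u$. So $I$ splits into a bounded number of intervals, on each of which either $|P''|\ge a_0$, or $|P'|\ge a_0$ and $P'$ is monotone. By van der Corput's lemma \cite[Ch.~VIII, Proposition~2]{Stein}, the integral of $e^{imP}$ over such an interval is bounded by an absolute constant times $(ma_0)^{-1/2}$ in the first case, and times $(ma_0)^{-1}$ in the second. This proves (c).
\end{proof}

\subsection{The Operation}

We choose constants in the following order. First let
\[
\delta:=\frac{c_0}{4C_0},\qquad M:=7\cdot2^{d/2}\,\frac{C_0}{c_0},\qquad L:=\lambda\max_{x\in\Xcal}|x|,\qquad T:=\frac{2M^2L}{\delta^2}.
\]
Let $\gamma$ be the curve of Lemma~\ref{lem:curve} for $I=[-T-L,\,T+L]$. Then choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\sqrt\eta\le\frac{\delta^2}{2M^2},\qquad C_I^2\,|U|\sqrt\eta\le\frac{c_0^2|I|}{16}.
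\end{equation}
Define
\begin{equation}\label{eq:operation}
\Ycal:=U\times[-T,T]\times B,\qquad f\bigl(x,(u,b,z)\bigr):=z+\gamma(u\cdot x+b).
\end{equation}
For $x\in\Xcal$ we have $u\cdot x+b\in I$. So $f$ is a polynomial with values in $2B\subset\Xcal$, and it is $\lambda$-Lipschitz in $x$. None of these choices involves a kernel.

Call a closed set $G\subset\Ycal$ \emph{large} if $|G|\ge(1-\eta)|\Ycal|$. Fix an admissible kernel $k$, and write $\omega_G$ for the modulus \eqref{eq:omega} of the restriction of $f$ to $\Xcal\times G$.

\subsection{A Recursion Between Frequencies}

On $B$, let $dz$ denote Lebesgue measure normalized to total mass $1$, and let $\|\cdot\|$ denote the norm of the complex space $L^2(B\times I,dz\,dt)$. A function $q$ in this space defines measures on the translates of the spiral,
\[
\nu^q_z:=\int_Iq(z,t)\,\delta_{z+\gamma(t)}\,dt\qquad(z\in B),
\]
where $\delta_x$ is the point mass at $x$. Their average size is
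\[
N(q):=\Bigl(\int_B\|\nu_z^q\|_k^2\,dz\Bigr)^{1/2}.
\]
We consider families of mass zero that are close to a pure wave:
\[
\Scal_m:=\Bigl\{q:\ \int_Iq(z,t)\,dt=0\text{ for a.e.\ }z,\quad\|q-w_m\|\le\delta|I|^{1/2}\Bigr\},\qquad N_m:=\min_{q\in\Scal_m}N(q).
\]
For large $m$, the set $\Scal_m$ contains $w_m$ minus its mean over $I$. It is closed, bounded and convex, and $N$ is a continuous seminorm, so the minimum exists. It is bounded uniformly in $m$, since $\|q\|\le2|I|^{1/2}$ on $\Scal_m$. It is also positive. Indeed, if $q\in\Scal_m$ and $N(q)=0$, then $\nu^q_z=0$ for almost all $z$, because $k$ is characteristic. As $\gamma$ is injective, this gives $q=0$, which is impossible since $\delta<1$.

\begin{lemma}\label{lem:step}
There is a constant $C_1$ such that, for all sufficiently large $m$ and every large set $G$,
\[
N_m\le C_1\,\omega_G\bigl(C_1\,m^{-(d-1)/2}N_{\kappa m}\bigr).
\]
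\end{lemma}

\begin{proof}
Let $q\in\Scal_{\kappa m}$ attain $N_{\kappa m}$. We first combine the measures $\nu_z^q$ into an input $\sigma$ of small norm. We then combine images of $\sigma$ into a member of $\Scal_m$.

\emph{Step 1: superposing translates.} For $u\in\R^d$ put
\[
\sigma_u:=\sqrt m\int_Be^{imu\cdot z}\,\nu_z^q\,dz,\qquad a(u):=\int e^{-imu\cdot x}\,d\sigma_u(x).
\]
Each $\sigma_u$ has mass zero and is supported in $2B$. Plancherel's theorem for the Hilbert space valued function $z\mapsto\mu[\nu_z^q]$ gives
\begin{equation}\label{eq:V1}
\int_{\R^d}\|\sigma_u\|_k^2\,du=\frac{(2\pi)^d}{|B|}\,m^{1-d}N_{\kappa m}^2=:V_1 .
\end{equation}
Extend $q$ by zero for $z\notin B$, and let $h_x(t)=q(x-\gamma(t),t)$. The substitution $x=z+\gamma(t)$ shows that $\sigma_u$ has Lebesgue density $|B|^{-1}e^{imu\cdot x}E_mh_x(u)$. Also, $\int\|h_x\|_{L^2(I)}^2dx=|B|\,\|q\|^2$. The Cauchy--Schwarz inequality on $2B$ and Lemma~\ref{lem:curve}(a) therefore give
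\begin{equation}\label{eq:V2}
\int_U\|\sigma_u\|_{\TV}^2\,du\le2^dC_0^2\|q\|^2\le2^{d+2}C_0^2|I|=:V_2 .
\end{equation}

\emph{Step 2: choosing $u$.} Let $U'$ be the set of $u\in U$ for which the proportion of $(b,z)\in[-T,T]\times B$ with $(u,b,z)\notin G$ is at most $\sqrt\eta$. Markov's inequality gives $|U\setminus U'|\le\sqrt\eta\,|U|$. By Lemma~\ref{lem:curve}(b), (c) and \eqref{eq:eta},
\[
\|E_mw_{\kappa m}\|_{L^2(U')}\ge\tfrac34c_0|I|^{1/2}.
\]
Now $a=E_m\bar q$, where $\bar q=\int_Bq(z,\cdot)\,dz$ satisfies $\|\bar q-w_{\kappa m}\|_{L^2(I)}\le\delta|I|^{1/2}$. Lemma~\ref{lem:curve}(a) and the choice of $\delta$ yield
\[
\|a\|_{L^2(U')}\ge\tfrac12c_0|I|^{1/2}.
\]
Hence some $u\in U'$ satisfies
\[
\frac{12\,|a(u)|^2}{c_0^2|I|}>\frac{\|\sigma_u\|_k^2}{V_1}+\frac{\|\sigma_u\|_{\TV}^2}{V_2}.
\]
Indeed, over $U'$ the left side integrates to at least $3$, and by \eqref{eq:V1} and \eqref{eq:V2} the right side integrates to at most $2$. Fix this $u$ and let $\sigma:=\sigma_u/a(u)$. Then $\sigma$ has mass zero, and
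\begin{equation}\label{eq:sigma}
\int e^{-imu\cdot x}d\sigma(x)=1,\qquad\|\sigma\|_{\TV}\le M,\qquad\|\sigma\|_k\le C_2\,m^{-(d-1)/2}N_{\kappa m},
\end{equation}
with $C_2$ independent of $m$ and $G$.

\emph{Step 3: superposing images.} Regard $1_G(u,b,z)$ as zero for $|b|>T$, and define
\[
\tilde q(z,t):=\int1_G(u,\,t-u\cdot x,\,z)\,e^{im(t-u\cdot x)}\,d\sigma(x)\qquad(z\in B,\ t\in I).
\]
For fixed $x\in\Xcal$, as $t$ runs through $I$, the variable $b=t-u\cdot x$ covers $[-T,T]$ and an additional set of length $2L$. Substituting $b$ for $t$ gives
\begin{equation}\label{eq:images}
\nu_z^{\tilde q}=\int_{-T}^T1_G(u,b,z)\,e^{imb}\,(f_{(u,b,z)})_\#\sigma\;db .
\end{equation}
In particular $\nu_z^{\tilde q}$ has mass zero, that is, $\int_I\tilde q(z,t)\,dt=0$. By the first identity in \eqref{eq:sigma},
\[
w_m(t)-\tilde q(z,t)=\int\bigl(1-1_G(u,t-u\cdot x,z)\bigr)\,e^{im(t-u\cdot x)}\,d\sigma(x).
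\]
Since $u\in U'$, Minkowski's integral inequality and the choices of $T$ and $\eta$ give
\[
\|w_m-\tilde q\|^2\le M^2\bigl(2L+2T\sqrt\eta\bigr)\le2T\delta^2\le\delta^2|I| .
\]
Thus $\tilde q\in\Scal_m$. Finally, \eqref{eq:images}, \eqref{eq:sigma} and \eqref{eq:complex} imply
\[
N_m\le N(\tilde q)\le2TM\,\omega_G\bigl(C_2\,m^{-(d-1)/2}N_{\kappa m}\bigr).\qedhere
\]
\end{proof}

\subsection{From the Recursion to the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=c^2/2=\frac{d-1}2\log\kappa$. For a large $m_0$ and $j\ge0$, let
\[
m_j:=m_0\kappa^j,\qquad\eps_j:=C_1\,m_j^{-(d-1)/2}N_{m_{j+1}} .
\]
The numbers $\eps_j$ are positive and tend to zero. For $j\ge1$ and any large $G$, Lemma~\ref{lem:step} gives
\[
\omega_G(\eps_j)\ge\frac{N_{m_j}}{C_1}=\frac{(m_0/\kappa)^{(d-1)/2}}{C_1^2}\,e^{\theta j}\eps_{j-1}.
\]
Since $d\ge2$, we may choose $m_0$ so that
\begin{equation}\label{eq:ladder}
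\omega_G(\eps_j)\ge e^{\theta j}\,\eps_{j-1}\qquad\text{for all }j\ge1\text{ and all large }G .
\end{equation}

(i) Take $G=\Ycal$ and write $A=A_{k,f}$. Given $0<\eps\le\eps_0$, let $J\ge1$ be the first index with $\eps_J<\eps$. For $1\le j<J$, monotonicity of $A$ gives $A(\eps)\ge A(\eps_j)\ge e^{\theta j}\eps_{j-1}/\eps_j$. Monotonicity of $\omega_{k,f}$ gives $A(\eps)\ge e^{\theta J}\eps_{J-1}/\eps$. The product of these $J$ inequalities is $A(\eps)^J\ge e^{\theta J(J+1)/2}\eps_0/\eps$. Therefore
\[
\log A(\eps)\ge\frac{\theta J}2+\frac{\log(\eps_0/\eps)}J\ge\sqrt{2\theta\log(\eps_0/\eps)}=c\sqrt{\log(\eps_0/\eps)} .
\]

(ii) For integers $n>\max\{1,1/c\}$, let
\[
G_n:=\bigl\{y\in\Ycal:\ \Gamma_{k,f_y}(\eps)\le2c-1/n\ \text{ for all }0<\eps\le1/n\bigr\}.
\]
These sets increase with $n$. They are closed, since $y\mapsto\omega_{k,f_y}(\eps)$ is a supremum of continuous functions. Every $y$ outside their union satisfies $\limsup_{\eps\to0}\Gamma_{k,f_y}(\eps)\ge2c$. It suffices to show that no $G_n$ is large, for then the complement of the union has measure at least $\eta|\Ycal|$.

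Suppose $G_n$ is large. Put $c'=2c-1/n$ and $s_j=\log(1/\eps_j)$, so that $s_j\to\infty$. For large $j$, \eqref{eq:ladder} gives
\begin{equation}\label{eq:recursion}
s_j-s_{j-1}\le c'\sqrt{s_j}-\theta j\le\frac{p\,s_j}{j},\qquad p:=\frac{c'^2}{4\theta}<2,
\end{equation}
where the second step is the inequality of arithmetic and geometric means. Thus $s_j\le s_{j-1}/(1-p/j)$ for large $j$, and hence $s_j=O(j^p)$. So $\sqrt{s_j}=o(j)$, and the first inequality in \eqref{eq:recursion} shows that $s_j$ is eventually decreasing. This contradicts $s_j\to\infty$.
\end{proof}

\paragraph{A fixed distribution and uniform weights}
The loss does not depend on negative weights, or on letting the true distribution change with $\eps$.

\begin{corollary}\label{cor:fixed}
Let $d\ge2$, $\lambda>1$, $0<c<2c_*$, and let $k$ be admissible. There are a $\lambda$-Lipschitz polynomial map $g:\Xcal\to\Xcal$ and a random variable $X$ with the following property. For a sequence of $\eps\to0$, there are finitely many points $x_1,\dots,x_m\in\Xcal$ such that
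\[
\Bigl\|\frac1m\sum_{i=1}^m\Phi(x_i)-\mu[X]\Bigr\|\le\eps,\qquad
\Bigl\|\frac1m\sum_{i=1}^m\Phi(g(x_i))-\mu[g(X)]\Bigr\|\ge\eps\,e^{c\sqrt{\log(1/\eps)}} .
\]
\end{corollary}

\begin{proof}
Fix $c'\in(c,2c_*)$. Theorem~\ref{thm:lower}(ii), with $\kappa$ close to $\lambda$, provides $g=f_y$, numbers $0<r_n\le e^{-n^2}$ and laws $P_n,Q_n$ with
\[
\|Q_n-P_n\|_k\le r_n,\qquad\|g_\#(Q_n-P_n)\|_k\ge r_n\,e^{c'\sqrt{\log(1/r_n)}} .
\]
Let $X$ have law $P=\sum_{n\ge1}2^{-n}P_n$. Then $P_n':=P+2^{-n}(Q_n-P_n)$ is a probability measure. By the law of large numbers in $\Hcal$, some finite sample from $P_n'$ approximates $\mu[P_n']$ within $2^{-n}r_n$, while its image under $g$ approximates $\mu[g_\#P_n']$ within the same distance. With $\eps=2^{1-n}r_n$, the input error is at most $\eps$ and the output error is at least $\frac\eps2\bigl(e^{c'\sqrt{\log(1/r_n)}}-1\bigr)$. Since $\log(1/\eps)\sim\log(1/r_n)$, the claim holds for large $n$.
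\end{proof}

\paragraph{The role of the second argument}
The map $g$ in Corollary~\ref{cor:fixed} has to depend on the kernel. Given an admissible $k$ and continuous maps $g_1,g_2,\dots$ of $\Xcal$ into itself, the familiar construction of an adapted norm gives the admissible kernel
\[
\tilde k(x,x')=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n\ge1}3^{-(i_1+\dots+i_n)}\,k\bigl(g_{i_1}\circ\dots\circ g_{i_n}(x),\ g_{i_1}\circ\dots\circ g_{i_n}(x')\bigr).
\]
It satisfies $\|(g_i)_\#\sigma\|_{\tilde k}^2\le3^i\|\sigma\|_{\tilde k}^2$. So any countable list of maps of one variable can be given bounded amplification. By Theorem~\ref{thm:lower}(i), this fails for a single polynomial function of two independent variables, which is the setting of KPP.

\section{Kernels That Attain the Bounds}\label{sec:upper}

\subsection{An Estimate for Radial Kernels}

Call $W:[0,\infty)\to(0,\infty)$ a \emph{weight} if it is continuous and nondecreasing, $W(\rho)/\rho^d$ is nondecreasing for large $\rho$, and $\log W(\rho)=O(\log^4\rho)$ as $\rho\to\infty$. Its kernel is
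\begin{equation}\label{eq:kW}
k(x,x')=\int_{\R^d}e^{i\xi\cdot(x-x')}\,W(|\xi|)^{-2}\,d\xi .
\end{equation}
We have $\|\sigma\|_k^2=\int|\hat\sigma(\xi)|^2W(|\xi|)^{-2}d\xi$, so this kernel is admissible. By duality,
\begin{equation}\label{eq:dual}
\|\sigma\|_k=\sup_{\|g\|_W\le1}\Bigl|\int g\,d\sigma\Bigr|,\qquad\|g\|_W:=(2\pi)^{-d}\Bigl(\int|\hat g(\xi)|^2W(|\xi|)^2d\xi\Bigr)^{1/2},
\end{equation}
where $g$ ranges over continuous complex functions in $L^2(\R^d)$.

\begin{proposition}\label{prop:upper}
Let $k$ be the kernel of a weight $W$, let $f\in\Fcal_\lambda$ with $\lambda>1$, and let $\Lambda>\lambda$. Put
\[
D(R):=\max_{1\le\rho\le R}\ \rho^{(d-1)/2}\,\frac{W(\Lambda\rho)}{W(\rho)} .
\]
There is a constant $C$ such that for all $R\ge2$ and $\eps>0$,
\[
\omega_{k,f}(\eps)\le C\,D(R)\log R\cdot\eps+C\,\frac{R^{d/2}}{W(R)} .
\]
\end{proposition}

\begin{proof}
Fix $\lambda<\lambda_1<\lambda_2<\Lambda$. Constants below may depend on these numbers and on $\Xcal,W,f$, but not on $y\in\Ycal$. On $\Xcal$, the derivative of $f_y$ has operator norm at most $\lambda$. By compactness there is $r_0>0$ such that every $f_y$ extends holomorphically to the convex set $\{\zeta\in\C^d:\operatorname{dist}(\zeta,\Xcal)<3r_0\}$, with derivative of norm at most $\lambda_1$ and uniformly bounded second derivatives. Since $f_y(\re\zeta)$ is real,
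\begin{equation}\label{eq:imag}
|\im f_y(\zeta)|\le\lambda_1|\im\zeta|
\end{equation}
on this set. Fix a real cutoff $\psi$ that equals $1$ on $\Xcal$ and is supported within distance $r_0$ of $\Xcal$. We choose it in the Gevrey class of order $2$, so that its $j$-th derivative in any unit direction is bounded by $C^{j+1}(j!)^2$ \cite[Sections 1.3--1.4]{Hormander}.

Let $\rho\ge1$, and let $h$ satisfy $\|h\|_{L^2}=1$, with $\hat h$ supported in $\{|\xi|\le\rho\}$. We claim that $F:=\psi\cdot(h\circ f_y)$ satisfies
\begin{equation}\label{eq:claim}
\|F\|_W\le C\rho^{(d-1)/2}\,W(\lambda_2\rho).
\end{equation}
We will use that $h$ is entire and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:entire}
|h(\zeta)|\le C\rho^{d/2}e^{\rho|\im\zeta|}.
\end{equation}

\emph{Step 1: frequencies $|\xi|\le\lambda_2\rho$.} Fix $i,j\in\{1,\dots,d\}$. Write points of $\R^d$ as $(t,x')$, where $t$ is the $j$-th coordinate, and put
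\[
\chi(t):=\rho^{d-1}\int_{\R^{d-1}}|\partial_jh(t,x')|^2dx' .
\]
This function is continuous, and $\int\chi\le\rho^{d+1}$. For fixed $t$, the Fourier transform of $\partial_jh(t,\cdot)$ is supported in a ball of radius $\rho$, so $|\partial_jh(t,x')|^2\le C\chi(t)$ for all $x'$. Let $\Xi(t)=\int_{-\infty}^t\chi$, and let $f_y^j$ be the $j$-th component of $f_y$. Integration by parts gives
\begin{equation}\label{eq:parts}
\begin{split}
\int\psi^2\,|\partial_jh\circ f_y|^2\,(\partial_if_y^j)^2\,dx&\le C\int\psi^2\,\partial_if_y^j\;\partial_i(\Xi\circ f_y^j)\,dx\\
&=-C\int(\Xi\circ f_y^j)\;\partial_i(\psi^2\partial_if_y^j)\,dx\le C\int\chi .
\end{split}
\end{equation}
Together with the chain rule and \eqref{eq:entire}, this shows that $\|F\|_{H^1}\le C\rho^{(d+1)/2}$. The function $W(r)/(1+r)$ is positive, continuous and eventually nondecreasing. Hence $W(r)\le C(1+r)W(\lambda_2\rho)/\rho$ for $r\le\lambda_2\rho$, and
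\[
\Bigl(\int_{|\xi|\le\lambda_2\rho}|\hat F|^2W^2\Bigr)^{1/2}\le C\,\frac{W(\lambda_2\rho)}{\rho}\,\|F\|_{H^1}\le C\rho^{(d-1)/2}W(\lambda_2\rho).
\]

\emph{Step 2: frequencies $|\xi|>\lambda_2\rho$.} We show that in this range
\begin{equation}\label{eq:decay}
|\hat F(\xi)|\le C\exp(-|\xi|^{1/3}/C).
\end{equation}
Note that $\rho\le|\xi|$. For bounded $|\xi|$, the estimate therefore follows from \eqref{eq:entire}. For large $|\xi|$, let $\partial$ be the derivative in the direction $\xi/|\xi|$, and put
\[
S:=\lambda_1|\xi|/\lambda_2\ge\lambda_1\rho,\qquad n:=\lfloor|\xi|^{1/3}\rfloor\le r_0S .
\]
Let $x\in\operatorname{supp}\psi$. By \eqref{eq:imag} and \eqref{eq:entire}, the function $s\mapsto h(f_y(x+s\xi/|\xi|))$ is bounded by $C\rho^{d/2}e^{S|s|}$ on the complex disc $|s|\le r_0$. For $1\le j\le n$, Cauchy's estimate on the circle of radius $j/S$ gives
\[
|\partial^j(h\circ f_y)(x)|\le C\rho^{d/2}\,j!\,(e/j)^jS^j\le C\rho^{d/2}\sqrt n\,S^j .
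\]
The last bound also holds for $j=0$. Moreover, $|\partial^j\psi|\le C(Cn^2)^j$ for $j\le n$. Leibniz's rule yields $|\partial^nF|\le C\rho^{d/2}\sqrt n\,(S+Cn^2)^n$. After $n$ integrations by parts,
\[
|\hat F(\xi)|\le C\rho^{d/2}\sqrt n\,\Bigl(\frac{\lambda_1}{\lambda_2}+C|\xi|^{-1/3}\Bigr)^n,
\]
which proves \eqref{eq:decay}. By the growth condition on $W$, it follows that $\int_{|\xi|>\lambda_2\rho}|\hat F|^2W^2\le C$. Together with Step~1, this proves \eqref{eq:claim}.

\emph{Step 3: summing over frequencies.} Let $\|g\|_W\le1$. Choose $1=\rho_0<\dots<\rho_J=R$ with $\rho_l/\rho_{l-1}\le\Lambda/\lambda_2$ and $J\le C\log R$. Write $g=g_0+\dots+g_J+g_\infty$, by restricting $\hat g$ to $\{|\xi|\le1\}$, to the shells $\{\rho_{l-1}<|\xi|\le\rho_l\}$, and to $\{|\xi|>R\}$. Then $\|g_0\|_{L^2}\le C$, and $\|g_l\|_{L^2}\le C/W(\rho_{l-1})$ for $1\le l\le J$. Since $\lambda_2\rho_l\le\Lambda\rho_{l-1}$ and $D(R)\ge1$, the bound \eqref{eq:claim} gives
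\[
\|\psi\cdot(g_l\circ f_y)\|_W\le C\,D(R)\qquad(0\le l\le J).
\]
For $r\ge R$ we have $W(r)\ge W(R)(r/R)^d/C$, so
\[
\sup|g_\infty|\le\Bigl(\int_{|\xi|>R}W(|\xi|)^{-2}d\xi\Bigr)^{1/2}\le C\,\frac{R^{d/2}}{W(R)} .
\]
As $\psi=1$ on $\Xcal$, every measure $\sigma$ on $\Xcal$ satisfies
\[
\Bigl|\int g\circ f_y\,d\sigma\Bigr|\le C\,D(R)\log R\;\|\sigma\|_k+C\,\frac{R^{d/2}}{W(R)}\,\|\sigma\|_{\TV}.
\]
The proposition follows from \eqref{eq:dual} and \eqref{eq:omega}.
\end{proof}

\subsection{Gaussian Kernels with a Log-Normal Bandwidth}

\begin{theorem}\label{thm:lognormal}
For every $v>0$, the kernel $k_v$ in \eqref{eq:kv} is admissible. For every $\lambda>1$ and $f\in\Fcal_\lambda$,
\[
\limsup_{\eps\to0}\Gamma_{k_v,f}(\eps)\le(d-1)\sqrt v+\frac{\log\lambda}{\sqrt v}.
\]
For $v=(\log\lambda)/(d-1)$, the right side equals $2c_*$.
\end{theorem}

\begin{proof}
The kernel $k_v$ has the form \eqref{eq:kW} with
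\[
W(\rho)^{-2}=(2\pi)^{-d/2}\;\E\exp\bigl(dZ-\tfrac12\rho^2e^{2Z}\bigr).
\]
This $W$ is positive, continuous and increasing. Let $\varphi(t)=\log W(e^t)$. Up to a constant factor, $e^{-2\varphi(t)}$ is the integral over $z\in\R$ of
\[
\exp\Bigl(d\cdot z-\tfrac12e^{2(z+t)}-\frac{z^2}{2v}\Bigr).
\]
This function is log-concave in $(z,t)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\varphi$ is convex.

Let $t\to\infty$. The range $-t-1\le z\le-t$ contributes at least $\exp(-t^2/(2v)-O(t))$ to the integral. For fixed $\tau\in(0,1)$, the range $z\le-(1-\tau)t$ contributes at most $C\exp(-(1-\tau)^2t^2/(2v))$, and its complement contributes at most $C\exp(-e^{2\tau t}/2)$. Hence $\varphi(t)\sim t^2/(4v)$. By convexity, $\varphi'(t)$ lies between the difference quotients of $\varphi$ on $[(1-\tau)t,t]$ and $[t,(1+\tau)t]$, so $\varphi'(t)\sim t/(2v)$. In particular, $W$ is a weight.

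For small $\eps$, choose $R=e^t\ge2$ with $R^{d/2}/W(R)=\eps$. Then $t\sim2\sqrt{v\log(1/\eps)}$. By convexity,
\[
\log D(R)\le\frac{d-1}2\,t+\varphi'(t+\log\Lambda)\log\Lambda=\Bigl(\frac{d-1}2+\frac{\log\Lambda}{2v}+o(1)\Bigr)t .
\]
Proposition~\ref{prop:upper} gives $A_{k_v,f}(\eps)\le C\,t\,D(R)$. This proves the bound with $\Lambda$ in place of $\lambda$, and we let $\Lambda\downarrow\lambda$.
\end{proof}

The Lipschitz constant is only needed to optimize the constant in the exponent. Any fixed $v$ gives $\omega_{k_v,f}(\eps)\le\eps^{1-o(1)}$ for every operation $f$.

\paragraph{General expansion sets}
We can now bound the error of \eqref{eq:estimator}, however the expansions were produced.

\begin{corollary}\label{cor:estimator}
Let $d\ge2$, $\lambda>1$ and $k=k_v$ with $v=(\log\lambda)/(d-1)$. Let $f:\Xcal\times\Xcal\to\Xcal$ be an operation that is $\lambda$-Lipschitz in each argument, and let $X,Y$ be independent. Suppose both expansions in \eqref{eq:expansions} have points in $\Xcal$ and error at most $\eps$, and that $\sum_i|\alpha_i|\le K$ and $\sum_j|\beta_j|\le K$. Then, as $\eps\to0$,
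\[
\bigl\|\hat\mu[f(X,Y)]-\mu[f(X,Y)]\bigr\|\le\eps\exp\Bigl((2c_*+o(1))\sqrt{\log(1/\eps)}\Bigr).
\]
For fixed $f$ and $K$, this holds uniformly in the distributions and the expansions.
\end{corollary}

\begin{proof}
Let $P,Q$ be the two laws and $\hat P,\hat Q$ the signed measures given by the expansions. Then
\[
\hat P\otimes\hat Q-P\otimes Q=(\hat P-P)\otimes\hat Q+P\otimes(\hat Q-Q).
\]
Both differences have mass zero and total variation at most $K+1$, and $K\ge1$. By \eqref{eq:complex}, the error is at most $K(K+1)\,\omega_{k,f}(\eps)+(K+1)\,\omega_{k,f'}(\eps)$, where $f'(y,x)=f(x,y)$. Now apply Theorem~\ref{thm:lognormal}.
\end{proof}

The same telescoping argument covers any fixed number of independent arguments. For example, inputs compressed to accuracy $m^{-1/2}$, with weights of bounded total size, give output error at most
\[
m^{-1/2}\exp\bigl((1+o(1))\sqrt{2(d-1)\log\lambda\,\log m}\bigr).
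\]

\paragraph{Real-valued random variables}
The restriction $d\ge2$ in the lower bound is needed. For $d=1$ and the Laplace kernel $e^{-|x-x'|}$, the RKHS on $\R$ is $H^1(\R)$. For smooth $h\in H^1(\R)$, the calculation \eqref{eq:parts} with $\chi=|h'|^2$ gives $\|\psi\cdot(h\circ f_y)\|_{H^1}\le C\|h\|_{H^1}$. By density and duality, every operation has bounded amplification.

\subsection{Kernels Tuned to a Sequence of Accuracies}

\begin{theorem}\label{thm:sequence}
For $d\ge2$ and $\lambda>1$, there are an admissible radial kernel $k$ and a sequence $\eps_i\to0$ such that $\limsup_{i\to\infty}\Gamma_{k,f}(\eps_i)\le c_*$ for every $f\in\Fcal_\lambda$.
\end{theorem}

\begin{proof}
Let $t_i=i!$. Let $\varphi$ be the continuous function that vanishes for $t\le1$ and satisfies
\[
\varphi'(t)=d+\frac{(d-1)(t_i-t)}{2\log\lambda}\qquad(t_{i-1}<t<t_i,\ i\ge2).
\]
Put $W(\rho)=e^{\varphi(\log\rho)}$ and $W(0)=1$. Since $t_i\le2t_{i-1}^2$, we have $\varphi(t)=O(t^4)$. Also $\varphi'\ge d$ for $t>1$, so $W$ is a weight. Let $k$ be its kernel, and set
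\[
R_i:=e^{t_i}/\lambda^2,\qquad\eps_i:=R_i^{d/2}/W(R_i).
\]
As $t_{i-1}=o(t_i)$, integrating $\varphi'$ gives $\log(1/\eps_i)\sim(d-1)t_i^2/(4\log\lambda)$. Equivalently,
\begin{equation}\label{eq:ti}
\tfrac12(d-1)\,t_i\sim c_*\sqrt{\log(1/\eps_i)} .
\end{equation}
Fix $\Lambda\in(\lambda,\lambda^2)$. If $0\le t\le\log R_i$, then $[t,t+\log\Lambda]\subset[t,t_i]$, and on this interval $\varphi'\le d+(d-1)(t_i-t)/(2\log\lambda)$. Hence
\begin{align*}
\log D(R_i)&\le\max_{0\le t\le t_i}\Bigl[\frac{d-1}2\,t+\frac{\log\Lambda}{\log\lambda}\,\frac{d-1}2\,(t_i-t)\Bigr]+d\log\Lambda\\
&=\frac{\log\Lambda}{\log\lambda}\,\frac{d-1}2\,t_i+d\log\Lambda .
\end{align*}
Proposition~\ref{prop:upper} gives $A_{k,f}(\eps_i)\le C\,t_i\,D(R_i)$ for large $i$. The claim follows from \eqref{eq:ti} by letting $\Lambda\downarrow\lambda$.
\end{proof}

\section{Conclusions}

For random vectors in a convex body of dimension at least two, we have found the least worst-case amplification of kernel mean errors under analytic operations, including the constant in the exponent. The optimum is taken over all continuous characteristic kernels shared by input and output. It is unbounded, it grows more slowly than every power of $1/\eps$, and a log-normal mixture of Gaussian kernels attains it.

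The lower bound concerns guarantees that use only the size of the input error in the RKHS norm. Expansions with more structure can do better, as the i.i.d.\ expansions of \cite{SMFP} do. The degree of the polynomial in Theorem~\ref{thm:lower} may grow as the constant approaches its optimum, and we have not determined the optimal constants for a fixed degree. Our results are asymptotic, and the size of the lower order terms at practical accuracies remains to be studied.

\end{document}
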